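\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand*{\qed}{\hfill\ensuremath{\square}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sPi}{\mathsf{\Pi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
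\newtheorem{assumption}[theorem]{Assumption}

\allowdisplaybreaks

\begin{document}

\title{Input-to-state stabilization of exactly controllable wave and beam equations with unknown state-delays, and an obstruction at delay rate two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies undamped equations of wave or beam type perturbed by delayed displacement and velocity terms. The constant scalar coefficients of these terms and their bounded time-varying delays are unknown. The unperturbed system is assumed to have compact resolvent and to be exactly controllable, with minimal control time $T_*$, through an admissible (for instance, boundary) input operator. We design an infinite-dimensional linear time-invariant state-feedback controller which uses neither the delays nor a bound on their size. It achieves exponential input-to-state stability in two situations. In the first, the known bounds on the coefficients are arbitrarily large, and the delays of the velocity terms obey known bounds $|\dot h|\leq\rho<2$ and $|\ddot h|\leq\Gamma$. In the second, the delays are merely continuous and the bound on the total velocity gain is less than $1/(8T_*)$; this is no restriction for an undamped hinged beam driven by one torque. Conversely, for a velocity gain larger than $8/T_*$, we construct smooth delays with $|\dot h|\leq2$ and uniformly bounded $h$ and $\ddot h$ against which no causal controller, linear or not, keeps the state and the control uniformly bounded. Thus, when $T_*>0$, the constant $2$ is optimal and the gain margin against arbitrary delays is comparable to $1/T_*$.
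\end{abstract}

\section{Introduction}

Boundary feedback can compensate for a strong state-delay in a reaction-diffusion equation. This has been shown by backstepping~\cite{hashimoto,kang} and by spectral reduction~\cite{LSoutput}. In~\cite{LSoutput} the delayed term is a multiple of the whole state. It can therefore be dominated, whatever its gain and the length of the delay, by assigning a large enough decay rate.

Equations of second order in time are harder, because a delayed displacement or velocity is not a multiple of the state. In~\cite{LSbeam}, Lhachemi and Shorten pointed out that the problem was open for wave and beam equations. They obtained an input-to-state stability (ISS) type estimate with fading memory~\cite{KK} for a torque-controlled Euler-Bernoulli beam. Their result needs a small delay. It also needs a structural damping, which leaves only finitely many modes to be controlled.

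For wave equations and undamped beams, the available results are mostly perturbative. A delayed velocity term is harmless if an undelayed damping dominates it~\cite{NP}. It is also harmless if its gain is small and a dissipative boundary feedback is applied; see~\cite{ANP} for waves and the recent work~\cite{SC} for beams. Time-varying delays have been treated by Lyapunov-Krasovskii methods~\cite{FO,NVF}, often under the condition $\dot h<1$. This condition was removed in~\cite{Pig,CP} for gains that are small compared with the ratio of the decay rate to the overshoot of the undelayed semigroup. Rapid stabilization~\cite{Kom} makes the decay rate arbitrarily large, but it does not control this ratio. Backstepping handles a large anti-damping in a string~\cite{SCK}, provided it is known and not delayed. To the best of our knowledge, it was not known whether a wave equation can be stabilized from the boundary against a large velocity term with an unknown delay, even a constant one.

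In this paper we answer this question for every undamped second-order system with compact resolvent that is exactly controllable through an admissible input operator. The delayed terms have constant scalar coefficients, and the full state is measured. With $T_*$ the minimal control time, the results are as follows.
\begin{enumerate}
\item For any bounds on the coefficients, any $\rho<2$ and any $\Gamma$, a single controller achieves exponential ISS for all bounded delays with $|\dot h|\leq\rho$ and $|\ddot h|\leq\Gamma$. Delays that act only on the displacement need only be continuous.
\item If the bound on the total velocity gain is less than $1/(8T_*)$, a single controller achieves exponential ISS for all bounded continuous delays. For the beam of~\cite{LSbeam} without its damping, $T_*=0$ in the space $H_0^1\times H^{-1}$. All gains and all such delays are then allowed.
\item If the velocity gain exceeds $8/T_*$, no causal controller keeps the state and the control uniformly bounded over a suitable family of smooth delays with $|\dot h|\leq 2$ and uniformly bounded $h$, $\ddot h$. This holds even if the controller knows the coefficients and measures the delay.
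\end{enumerate}
Hence, for waves and among delays with bounded second derivative, the critical delay rate is $2$ and not the customary $1$. The reason is that a delay turns the frequency $\omega$ into $(1-\dot h)\omega$. This resonates with the original mode only if $\dot h=0$ or $\dot h=2$. The first resonance acts as a multiple of the state and can be dominated. The second one replays the past backwards, like the time-reversal mirrors of acoustics~\cite{Fink}, and it can send a wave back before it reaches the actuator.

The design represents the plant as a quotient of a diagonal system, by a variant of Miller's control transmutation~\cite{Miller}. The main new point is that the frequencies of this diagonal system can be pushed arbitrarily far from zero while the operator representing time reversal stays uniformly bounded. The resonance heuristic then applies to the whole state, and not only to its high modes. The controller is infinite-dimensional. The method relies on time reversibility, so it does not cover structural damping.

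Section~\ref{sec: setting} describes the problem. Section~\ref{sec: strategy} presents the controller and the main results. Stability is proved for the diagonal system in Section~\ref{sec: lifted} and for the plant in Section~\ref{sec: ISS}. The impossibility result is proved in Section~\ref{sec: obstruction}. Examples and conclusions follow in Sections~\ref{sec: examples} and~\ref{sec: conclusion}.

\section{Problem setting and abstract form}\label{sec: setting}

\subsection{Notations and definitions}

Hilbert spaces are real and separable, and are complexified when complex scalars appear. For a function $f$ of time, $\Vert f\Vert_t$ is the supremum of $\Vert f(\tau)\Vert$ over all $\tau\leq t$ in its domain. Integrals of operator-valued functions are strong integrals. We write $(K*f)(t)=\int_0^tK(r)f(t-r)\diff r$ for $t\geq0$, and $(K*f)(t)=0$ for $t\leq0$. Solutions of evolution equations are mild solutions. The letter $C$ denotes a constant that may change from line to line.

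\subsection{Problem setting and control objective}

Let $H$ and $U$ be Hilbert spaces. Let $A$ be a self-adjoint, positive definite operator on $H$ with compact inverse. Set $H_{1/2}=D(A^{1/2})$ with the norm $\Vert A^{1/2}\cdot\Vert$, let $H_{-1/2}$ be its dual with pivot $H$, and let $B\in\mathcal{L}(U,H_{-1/2})$. The plant is
\begin{equation}\label{eq: plant}
\ddot y(t)+Ay(t)=\sum_{i=1}^q\big\{\beta_i\,y(t-h_i(t))+\gamma_i\,\dot y(t-h_i(t))\big\}+B\{u(t)+d_b(t)\}+d_d(t).
\end{equation}
Here $u$ is the control, and $d_b\in\mathcal{C}^0(\mathbb{R}_+;U)$ and $d_d\in\mathcal{C}^0(\mathbb{R}_+;H)$ are disturbances. The delays $h_i:\mathbb{R}_+\to[0,h_M]$ are continuous. They may vanish, so undelayed anti-stiffness and anti-damping terms are included. About the real coefficients, the designer only knows bounds $\beta\geq0$ and $\gamma>0$ such that
\begin{equation}\label{eq: bounds}
\sum_{i=1}^q|\beta_i|\leq\beta,\qquad\sum_{i=1}^q|\gamma_i|\leq\gamma .
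\end{equation}
The objective is exponential ISS by a feedback of $(y,\dot y)$ that does not depend on $q$, $\beta_i$, $\gamma_i$, $h_i$ or $h_M$.

\subsection{Abstract form}

On $\cH=H_{1/2}\times H$, the operator $\cA(y,v)=(v,-Ay)$ is skew-adjoint and generates a unitary group $S(t)$. We set $\cB u=(0,Bu)$, $\Pi(y,v)=(0,v)$ and $J(y,v)=(-y,v)$. Then $J=J^*=J^{-1}$ and
\begin{equation}\label{eq: identities}
JS(t)=S(-t)J,\quad J\cB=\cB,\quad \Pi=\tfrac12(I+J),\quad \Pi\cA^{-1}(y,v)=(0,y),\quad\Pi\cA^{-1}\cB=0 .
\end{equation}
With $X=(y,\dot y)$, $f_d=(0,d_d)$ and $\theta_i(t)=t-h_i(t)$, the plant becomes
\begin{equation}\label{eq: abstract}
\dot X=\cA X+\cD X+\cB(u+d_b)+f_d,\qquad
(\cD X)(t)=\sum_{i=1}^q\Pi(\gamma_i+\beta_i\cA^{-1})X(\theta_i(t)).
\end{equation}
The initial condition is $X=\Phi$ on $[-h_M,0]$, with $\Phi\in\mathcal{C}^0([-h_M,0];\cH)$. Note that $\Vert\cD X\Vert_t\leq c_\cD\Vert X\Vert_t$ with $c_\cD=\gamma+\beta\Vert\cA^{-1}\Vert$.

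The following assumption is in force throughout the paper.

\begin{assumption}\label{ass}
The operator $\cB$ is admissible and the pair $(\cA,\cB)$ is exactly controllable in some time. The infimum of such times is denoted by $T_*\geq0$.
\end{assumption}

We recall the dual formulations~\cite{TW}. Admissibility means that $\cO_\tau\psi=\cB^*S(-\,\cdot)\psi$ extends to a bounded operator $\cO_\tau:\cH\to L^2(0,\tau;U)$ for every $\tau>0$. Exact controllability in time $\tau$ means that $\cO_\tau$ is bounded from below. In that case, a control steering a given state to zero in time $\tau$ can be chosen as a bounded linear function of the state.

\section{Lifted model, control strategy, and main results}\label{sec: strategy}

\subsection{Lifted model}

We fix $\kappa=2\gamma$. Let $T>T_*$ and an integer $N\geq1$ be design parameters. Define $\delta=\pi/(2T)$, $\omega_k=\delta k$, $s_k=-\kappa+\mathrm{i}\omega_k$, and
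\begin{equation*}
\cK=\{k\in\mathbb{Z}:2N<|k|\leq4N\}\cup\{k\in\mathbb{Z}:k\text{ odd},\ |k|>4N\}.
\end{equation*}
This set is obtained from the odd integers by removing the $2N$ of them closest to zero and adding $2N$ even integers. Let $\cW$ be the real Hilbert space of square-summable sequences $w=(w_k)_{k\in\cK}$ in the complexification of $\cH$ such that $w_{-k}=\overline{w_k}$. We define
\begin{equation*}
(\sA w)_k=s_kw_k,\qquad(\sU(t)w)_k=e^{\mathrm{i}\omega_kt}w_k,\qquad\sS(t)=e^{-\kappa t}\sU(t).
\end{equation*}
Then $\sA$ generates $\sS$, and $\Vert\sA^{-1}\Vert\leq1/(2N\delta)$. The numbers $s_k$, $k\in\cK$, are the zeros of the entire function
\begin{equation*}
\Delta(s)=\cosh(T(s+\kappa))\prod_{l=1}^N\frac{(s+\kappa)^2+\omega_{2N+2l}^2}{(s+\kappa)^2+\omega_{2l-1}^2},
\end{equation*}
and they are simple. We put $c_k=1/\Delta'(s_k)$ and
\begin{equation*}
(\Lambda w)(\xi)=\sum_{k\in\cK}c_ke^{-s_k\xi}w_k,\qquad\xi\in(-T,T).
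\end{equation*}
The weights $c_k$ are chosen so that the bounds in the next lemma do not depend on $N$. The proof is in the Appendix.

\begin{lemma}\label{lem: Riesz}
The map $\Lambda$ is an isomorphism from $\cW$ onto $L^2(-T,T;\cH)$. The operator $\sJ$ defined by $(\Lambda\sJ w)(\xi)=J(\Lambda w)(-\xi)$ satisfies, for some scalars $a_k$,
\begin{equation}\label{eq: J}
(\sJ w)_j=\sum_{k\in\cK}\frac{a_k}{s_j+s_k}Jw_k,\qquad|a_k|\leq\frac{\sinh(4\kappa T)}{2T},\qquad\Vert\sJ\Vert\leq e^{4\kappa T}.
\end{equation}
\end{lemma}

We set $\sPi=\frac12(I+\sJ)$, so that $\Vert\sPi\Vert\leq L\triangleq\frac12(1+e^{4\kappa T})$.

We now connect this model to the plant. Fix $T_0\in(0,T-T_*)$. There is a bounded linear map $x\mapsto Vx\in L^2(0,T;U)$ such that $Vx$ vanishes on $(0,T_0)$ and steers $\dot X=\cA X+\cB u$ from $x$ to zero at time $T$. Let $Z(\xi)x$, $\xi\in[0,T]$, be the resulting trajectory. Extend $Z$ and $V$ by
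\begin{equation*}
Z(-\xi)=JZ(\xi)J,\qquad(Vx)(-\xi)=-(VJx)(\xi),
\end{equation*}
and by zero outside $[-T,T]$. By (\ref{eq: identities}), $Z(\cdot)x$ is a compactly supported solution on $\mathbb{R}$ of $\dot X=\cA X+\cB Vx$. Let $\hat V(s)x=\int_{-T}^Te^{-s\xi}(Vx)(\xi)\diff\xi$, and define $\hat Z(s)$ in the same way. We introduce
\begin{equation*}
\cT w=\int_{-T}^TZ(\xi)(\Lambda w)(\xi)\diff\xi\quad(w\in\cW),\qquad
\sC w=\sum_{k\in\cK}c_k\hat V(s_k)w_k\quad(w\in D(\sA)).
\end{equation*}

\begin{lemma}\label{lem: transmutation}
The operator $\cT\in\mathcal{L}(\cW,\cH)$ is onto, and
\begin{equation}\label{eq: lift Pi}
\Pi\cT=\cT\sPi,\qquad\Pi\cA^{-1}\cT=\cT\sPi\sA^{-1}.
\end{equation}
If $\dot w=\sA w+g$ with $g$ continuous, then $u=\sC w$ is well defined in $L^2_\mathrm{loc}$, and
\begin{equation}\label{eq: u estimate}
\Vert u\Vert_{L^2(t_1,t_2)}\leq C\Big(\Vert w(t_1)\Vert+\int_{t_1}^{t_2}\Vert g(\tau)\Vert\diff\tau\Big),\qquad0\leq t_2-t_1\leq1 .
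\end{equation}
Moreover, $\cT w$ is a solution of
\begin{equation}\label{eq: intertwining}
\frac{\mathrm{d}}{\mathrm{d}t}\cT w=\cA\cT w+\cB u+\cT g .
\end{equation}
\end{lemma}

\textbf{Proof.}
The operators $Z(\xi)$ are uniformly bounded, so $\cT$ is bounded. Given $x\in\cH$, choose $w$ such that $(\Lambda w)(\xi)$ equals $T_0^{-1}S(-\xi)x$ on $(0,T_0)$ and vanishes elsewhere. Then $\cT w=x$. The relation $Z(-\xi)J=JZ(\xi)$ gives $\cT\sJ=J\cT$, which is the first identity in (\ref{eq: lift Pi}).

Since $|\Delta'(s_k)|\to T$, the operators $c_k\hat V(s_k)$ are bounded uniformly in $k$. Hence $\sC$ is bounded on $D(\sA)$, and Parseval's identity gives
\begin{equation*}
\int_0^{4T}\Vert\sC\sU(t)w\Vert^2\diff t=4T\sum_{k\in\cK}\Vert c_k\hat V(s_k)w_k\Vert^2\leq C\Vert w\Vert^2 .
\end{equation*}
Thus $\sC$ is an admissible observation operator for $\sS$. Duhamel's formula yields (\ref{eq: u estimate}) for classical solutions, and $u$ is defined for mild solutions by density.

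The Laplace transform of the equation for $Z(\cdot)x$ is $s\hat Z(s)=\cA\hat Z(s)+\cB\hat V(s)$, an identity with values in $H\times H_{-1/2}$. It gives $\cT\sA w=\cA\cT w+\cB\sC w$ for finitely supported $w$, and then for all $w\in D(\sA)$. This proves (\ref{eq: intertwining}) for classical solutions, and by density for mild ones. Finally, multiplying $\cT\sA=\cA\cT+\cB\sC$ by $\Pi\cA^{-1}$ on the left and by $\sA^{-1}$ on the right gives $\Pi\cA^{-1}\cT=\Pi\cT\sA^{-1}=\cT\sPi\sA^{-1}$.
\qed

By (\ref{eq: lift Pi}), the delayed terms lift to $\cW$:
\begin{equation}\label{eq: lift D}
\cD\cT w=\cT\sD w,\qquad(\sD w)(t)\triangleq\sum_{i=1}^q\sPi(\gamma_i+\beta_i\sA^{-1})w(\theta_i(t)).
\end{equation}

\subsection{Control strategy and main results}

Let $\cR=\cT^*(\cT\cT^*)^{-1}$ and $P=\cR\cT$. Then $\cT\cR=I$, and $P$ is an orthogonal projection with $\cT(I-P)=0$. Let $\mu=2L^2\gamma$. Let the integer $M\geq1$ be a third design parameter, and set $\nu_j=2^j\kappa$. The controller has state $\zeta=(z_1,\ldots,z_M,w)\in\cH^M\times\cW$ and is given by
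\begin{subequations}\label{eq: controller}
\begin{align}
\dot z_j&=\cA z_j+\cB u+\nu_j(X-z_j),\qquad1\leq j\leq M,\\
\dot w&=\{\sA-\mu(I-P)\}w+\frac1M\sum_{j=1}^M\cR\big\{\nu_j(X-z_j)+\kappa(z_j-\cT w)\big\},\\
u&=\sC w .
\end{align}
\end{subequations}
Each $z_j$ is a standard disturbance observer: $\nu_j(X-z_j)$ estimates the unknown force. The mean of these estimates drives the lifted model. Several observers are used because $\cB$ and $\sC$ are unbounded; see Lemma~\ref{lem: observers}.

\begin{theorem}\label{thm: main}
Let Assumption~\ref{ass} hold, and let $\beta\geq0$ and $\gamma>0$. Consider either of the following cases.
\begin{enumerate}
\item[(i)] Numbers $\rho\in[0,2)$ and $\Gamma\geq0$ are given. Every delay $h_i$ with $\gamma_i\neq0$ is required to be of class $\mathcal{C}^2$, with $|\dot h_i|\leq\rho$ and $|\ddot h_i|\leq\Gamma$.
\item[(ii)] We have $\gamma T_*<1/8$. The delays are only required to be continuous.
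\end{enumerate}
Then $T$, $N$ and $M$ can be chosen so that the following holds. For every $h_M>0$ there exist $\sigma,C>0$ such that, for all $q$, all coefficients satisfying (\ref{eq: bounds}), all such delays with values in $[0,h_M]$, and all $\Phi$, $\zeta(0)$, $d_d$, $d_b$, the solution of (\ref{eq: abstract}), (\ref{eq: controller}) satisfies
\begin{equation}\label{eq: ISS}
\begin{split}
\Vert X(t)\Vert+\Vert\zeta(t)\Vert+\Vert u\Vert_{L^2(\max(t-1,0),t)}
&\leq Ce^{-\sigma t}\Big(\sup_{\tau\in[-h_M,0]}\Vert\Phi(\tau)\Vert+\Vert\zeta(0)\Vert\Big)\\
&\quad+C\sup_{\tau\in[0,t]}e^{-\sigma(t-\tau)}\big(\Vert d_d(\tau)\Vert+\Vert d_b(\tau)\Vert\big)
\end{split}
\end{equation}
for all $t\geq0$.
\end{theorem}

\begin{remark}
Exact controllability is necessary for a linear controller to achieve (\ref{eq: ISS}). Indeed, take all coefficients, the disturbances and $\zeta(0)$ equal to zero. For large $\tau$ we have $X(\tau)=QX(0)$ with $\Vert Q\Vert<1$. Then $Q-S(\tau)$ is invertible, and its range consists of states reachable from zero in time $\tau$. This is Russell's classical argument~\cite{Russell}.
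\end{remark}

The converse result concerns the following particular case of (\ref{eq: plant}), with known coefficients:
\begin{equation}\label{eq: one delay}
\ddot y(t)+Ay(t)=\beta_0y(t)+\beta_1y(t-h(t))+\gamma_1\dot y(t-h(t))+Bu(t).
\end{equation}

\begin{definition}
Let $\mathfrak{H}$ be a family of continuous delays with values in $[0,h_M]$. A \emph{causal strategy} assigns a control $u\in L^2_\mathrm{loc}(\mathbb{R}_+;U)$ to each initial condition $\Phi$ and each $h\in\mathfrak{H}$, in such a way that $u|_{[0,t]}$ depends only on $\Phi$ and $h|_{[0,t]}$. The gain $\gamma_1$ is \emph{tolerable} for $\mathfrak{H}$ if, for some causal strategy, $\Vert X(t)\Vert+\Vert u\Vert_{L^2(t,t+1)}$ is bounded uniformly over $t\geq0$, $h\in\mathfrak{H}$ and $\Vert\Phi\Vert_0\leq1$.
\end{definition}

Every well-posed deterministic feedback defines a causal strategy. It may be nonlinear, time-varying or adaptive, and it may use the past and present values of the delay.

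\begin{theorem}\label{thm: converse}
Let Assumption~\ref{ass} hold. Let $\beta_0,\beta_1,\gamma_1\in\mathbb{R}$ and $0\leq h_m<h_M$ satisfy
\begin{equation}\label{eq: converse}
|\gamma_1|\min\Big\{T_*,\frac{h_M-h_m}{2}\Big\}>8 .
\end{equation}
Then there exist $\Gamma>0$ and a family $\mathfrak{H}$ of $\mathcal{C}^\infty$ delays, with $h_m\leq h\leq h_M$, $|\dot h|\leq2$ and $|\ddot h|\leq\Gamma$, for which $\gamma_1$ is not tolerable.
\end{theorem}

The controller (\ref{eq: controller}) with $\zeta(0)=0$ is a causal strategy, and (\ref{eq: ISS}) implies tolerability. The two theorems therefore give the following statement.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold and fix $\beta_0,\beta_1\in\mathbb{R}$.
\begin{enumerate}
\item[(a)] Suppose $T_*>0$ and let $\rho\geq0$. Every gain is tolerable for each of the families $\{h\in\mathcal{C}^2:0\leq h\leq h_M,\ |\dot h|\leq\rho,\ |\ddot h|\leq\Gamma\}$, $h_M,\Gamma>0$, if and only if $\rho<2$.
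\item[(b)] Let $\gamma^*$ be the supremum of the $\gamma$ such that, for every $h_M$, every gain $|\gamma_1|\leq\gamma$ is tolerable for the family of all continuous delays with values in $[0,h_M]$. Then
\begin{equation*}
\frac{1}{8T_*}\leq\gamma^*\leq\frac{8}{T_*}.
\end{equation*}
In particular, $\gamma^*=\infty$ if and only if $(\cA,\cB)$ is exactly controllable in arbitrarily short time.
\end{enumerate}
\end{corollary}

\subsection{Well-posedness of the closed-loop system}

Let $e_j=X-z_j$ for $1\leq j\leq M$, and let $e_0=\frac1M\sum_jz_j-\cT w$. The map $(X,\zeta)\mapsto(e_0,\ldots,e_M,w)$ is an isomorphism. By (\ref{eq: intertwining}), the closed-loop system is equivalent to
\begin{subequations}\label{eq: cascade}
\begin{align}
\dot e_0&=(\cA-\kappa)e_0,\qquad\dot e_j=(\cA-\nu_j)e_j+\cD X+f_d+\cB d_b\quad(1\leq j\leq M),\\
\dot w&=\{\sA-\mu(I-P)\}w+\cR\Big\{\kappa e_0+\frac1M\sum_{j=1}^M\nu_je_j\Big\},\\
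X&=\cT w+e_0+\frac1M\sum_{j=1}^Me_j .
\end{align}
\end{subequations}
The operator $\sA-\mu(I-P)$ generates a semigroup $\sS_\mu$ with $\Vert\sS_\mu(t)\Vert\leq e^{-\kappa t}$. If $\cD X$ is regarded as an input, (\ref{eq: cascade}) is thus a cascade of exponentially stable systems. Let $X_0$ be the value of $X$ obtained when this input is replaced by zero, extended by $\Phi$ on $[-h_M,0]$. It is continuous because $\cB$ is admissible. Then
\begin{equation}\label{eq: Volterra}
X=X_0+G*\cD X\quad\text{on }[-h_M,\infty),
\end{equation}
where
\begin{equation}\label{eq: G}
G=\cT\,\sS_\mu*(\phi\,\cR S)+\frac1M\sum_{j=1}^Me^{-\nu_j\cdot}S,\qquad\phi(r)=\frac1M\sum_{j=1}^M\nu_je^{-\nu_jr}.
\end{equation}
The function $\phi$ is a probability density on $\mathbb{R}_+$, and $\Vert G(t)\Vert\leq Ce^{-\kappa t}$. In particular $\Vert G*\cD X\Vert_t\leq C\int_0^t\Vert X\Vert_\tau\diff\tau$. Picard iteration then gives a unique continuous solution of (\ref{eq: Volterra}), and hence a unique solution of the closed-loop system.

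\section{Stability of the closed-loop lifted model}\label{sec: lifted}

\subsection{Preliminary lemma}

The next lemma shows that the time-reversed half of the velocity term averages out when $\rho<2$.

\begin{lemma}\label{lem: averaging}
Let $\theta(t)=t-h(t)$, where $h$ is of class $\mathcal{C}^2$ with $|\dot h|\leq\rho<2$ and $|\ddot h|\leq\Gamma$. There is a constant $C_0$, depending only on $T,\kappa,\rho,\Gamma$, such that
\begin{equation*}
\Big\Vert\int_\cI\sU(-t)\,\sJ\,\sU(\theta(t))\diff t\Big\Vert\leq\frac{C_0}{\sqrt N}
\end{equation*}
for every interval $\cI\subset\mathbb{R}_+$ of length at most $4T$.
\end{lemma}

\textbf{Proof.}
By (\ref{eq: J}), this operator is the tensor product of $J$ with the scalar matrix
\begin{equation*}
Q_{jk}=\frac{a_k\,m_{jk}}{s_j+s_k},\qquad m_{jk}=\int_\cI e^{\mathrm{i}\varphi_{jk}(t)}\diff t,\qquad\varphi_{jk}(t)=\omega_k\theta(t)-\omega_jt .
\end{equation*}
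We bound the Hilbert-Schmidt norm of $Q$. Let $\eta=2-\rho$ and fix $k\in\cK$. We have $\dot\varphi_{jk}=\omega_k(2-\dot h)-\omega_{j+k}$ and $|\ddot\varphi_{jk}|\leq\Gamma|\omega_k|$.

If $|j+k|\leq\eta|k|/2$, then $|\dot\varphi_{jk}|\geq\eta|\omega_k|/2$, and an integration by parts gives
\begin{equation*}
|m_{jk}|\leq\frac{4}{\eta|\omega_k|}+\frac{16T\Gamma}{\eta^2|\omega_k|}.
\end{equation*}
For these $j$ we also use $\sum_j|s_j+s_k|^{-2}\leq\sum_{l\in\mathbb{Z}}(4\kappa^2+\delta^2l^2)^{-1}$. For the remaining $j$ we have $|s_j+s_k|\geq\eta|\omega_k|/2$, while Bessel's inequality gives $\sum_j|m_{jk}|^2\leq16T^2$. With the bound on $a_k$, both groups contribute at most $C/k^2$ to $\sum_j|Q_{jk}|^2$. Summing over $|k|>2N$ proves the claim.
\qed

\subsection{Application to the lifted model}

Let $\cM F=(\phi\sS)*F$, so that $\Vert\cM F\Vert_t\leq\Vert F\Vert_t$. For a continuous $F_0:\mathbb{R}_+\to\cW$, we consider the auxiliary system
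\begin{equation}\label{eq: core}
v=\sS_\mu*(P\cM F),\qquad F=\sD v+F_0 .
\end{equation}
By our convention on convolutions, $v(t)=0$ for $t\leq0$.

\begin{lemma}\label{lem: core}
In either case of Theorem~\ref{thm: main}, there exist $T$, $N$ and $C_1$ such that every continuous solution of (\ref{eq: core}) satisfies
\begin{equation*}
\Vert v\Vert_t+\Vert F\Vert_t\leq C_1\Vert F_0\Vert_t,\qquad t\geq0 .
\end{equation*}
They do not depend on $M$, $h_M$, $q$, the coefficients or the delays.
\end{lemma}

\textbf{Proof.}
Fix $t_1\geq0$ and let $m=\Vert v\Vert_{t_1}$. Write $F=\sum_i\gamma_i\sPi\,v\circ\theta_i+F_1$. Then
\begin{equation}\label{eq: F1}
\Vert F\Vert_{t_1}\leq L\gamma m+\Vert F_1\Vert_{t_1},\qquad\Vert F_1\Vert_{t_1}\leq\frac{L\beta}{2N\delta}m+\Vert F_0\Vert_{t_1}.
\end{equation}
We show that, for a suitable $T$ and all large $N$,
\begin{equation}\label{eq: goal}
\gamma m\leq8\Vert F_1\Vert_{t_1}.
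\end{equation}
If $N$ also satisfies $L\beta/(2N\delta)\leq\gamma/16$, then (\ref{eq: F1}) and (\ref{eq: goal}) give $\gamma m\leq16\Vert F_0\Vert_{t_1}$, and the lemma follows.

\emph{Case (ii).} Take $T=1/(8\gamma)>T_*$. Then $4\kappa T=1$ and $L=(1+e)/2<15/8$. By (\ref{eq: core}), $2\gamma m=\kappa m\leq\Vert F\Vert_{t_1}$. Together with (\ref{eq: F1}), this gives (\ref{eq: goal}).

\emph{Case (i).} Take any $T>T_*$. Suppose that (\ref{eq: goal}) fails, so that $m>0$. Then $\Vert F\Vert_{t_1}\leq2L\gamma m$ and
\begin{equation*}
F=F_2+\frac12\sum_{i=1}^q\gamma_i\sJ\,v\circ\theta_i,\qquad\Vert F_2\Vert_{t_1}\leq\gamma m .
\end{equation*}
The function $\tilde v(t)=\sU(-t)v(t)$ vanishes for $t\leq0$. On $\mathbb{R}_+$ it is of class $\mathcal{C}^1$, with derivative
\begin{equation*}
\sU(-t)\{-\kappa v-\mu(I-P)v+P\cM F\}.
\end{equation*}
Hence $\tilde v$ is Lipschitz on $(-\infty,t_1]$ with constant $(\kappa+\mu+2L\gamma)m$. On $[0,t_1]$, Young's inequality gives
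\begin{align*}
\frac{\mathrm{d}}{\mathrm{d}t}\Vert v\Vert^2+2\kappa\Vert v\Vert^2
&=2\langle v,\cM F\rangle-2\mu\Vert(I-P)v\Vert^2-2\langle(I-P)v,\cM F\rangle\\
&\leq2\langle v,\cM F\rangle+\frac{\Vert\cM F\Vert^2}{2\mu}\\
&\leq3\gamma m^2+\sum_{i=1}^q\gamma_i\langle v,\cM(\sJ\,v\circ\theta_i)\rangle ,
\end{align*}
where we used $\mu=2L^2\gamma$. We integrate, use $\kappa=2\gamma$, and apply Fubini's theorem. For $t\in[0,t_1]$ this yields
\begin{equation}\label{eq: energy}
\Vert v(t)\Vert^2\leq\frac34m^2+\sum_{i=1}^q\gamma_i\int_0^t\phi(r)e^{-\kappa r}\,\Omega_i(t,r)\diff r,
\end{equation}
where
\begin{equation*}
\Omega_i(t,r)=\int_0^{t-r}e^{-2\kappa(t-r-\tau)}\big\langle\tilde v(\tau+r),\sU(-\tau)\sJ\sU(\theta_i(\tau))\,\tilde v(\theta_i(\tau))\big\rangle\diff\tau .
\end{equation*}

Let $\gamma_i\neq0$. Starting from the right, split $[0,t-r]$ into intervals $\cI_0,\cI_1,\ldots$ of length $\ell=4TN^{-1/4}$, the last one being possibly shorter. On $\cI_n$, replace the three factors $e^{-2\kappa(t-r-\tau)}$, $\tilde v(\tau+r)$ and $\tilde v(\theta_i(\tau))$ by their values at the right endpoint. Since $\tilde v$ is Lipschitz, $|\dot\theta_i|\leq3$ and $\Vert\sJ\Vert\leq e^{4\kappa T}$, this changes the integral over $\cI_n$ by at most $Ce^{-2\kappa n\ell}\ell^2m^2$. By Lemma~\ref{lem: averaging}, the new integral has modulus at most $C_0e^{-2\kappa n\ell}N^{-1/2}m^2$. As $\sum_ne^{-2\kappa n\ell}\leq C/\ell$, we obtain
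\begin{equation*}
|\Omega_i(t,r)|\leq C\Big(\ell+\frac{1}{\ell\sqrt N}\Big)m^2\leq C'N^{-1/4}m^2 ,
\end{equation*}
where $C'$ depends only on $T,\gamma,\rho,\Gamma$. If $\gamma C'N^{-1/4}\leq1/8$, then (\ref{eq: energy}) gives $m^2\leq\frac78m^2$. This contradicts $m>0$ and proves (\ref{eq: goal}).
\qed

\section{Exponential input-to-state stability of the closed-loop system}\label{sec: ISS}

From now on, $T$ and $N$ are those of Lemma~\ref{lem: core}. The operators $\cT$, $\cR$ and $\sC$ are then fixed, and only $M$ remains to be chosen.

\subsection{Error introduced by the observers}

The observers propagate the force with $S$, whereas (\ref{eq: core}) propagates it with $\sS$. For an unbounded $\cB$, the difference $\cT\sS(r)-S(r)\cT$ need not tend to zero in norm as $r\to0$. Averaging over many time scales makes its effect small.

\begin{lemma}\label{lem: observers}
There exists $C_2$, independent of $M$, such that every continuous $F:\mathbb{R}_+\to\cW$ satisfies
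\begin{equation*}
\big\Vert G*\cT F-\cT\,\sS_\mu*(P\cM F)\big\Vert_t\leq\frac{C_2}{M}\Vert F\Vert_t,\qquad t\geq0 .
\end{equation*}
\end{lemma}

\textbf{Proof.}
Let $E(r)=\phi(r)\{\cT\sS(r)-S(r)\cT\}$. By (\ref{eq: G}) and $P=\cR\cT$, the function to be estimated is
\begin{equation}\label{eq: two terms}
\frac1M\sum_{j=1}^M(e^{-\nu_j\cdot}S)*\cT F-\cT\,\sS_\mu*\cR(E*F).
\end{equation}
Since $\sum_j\nu_j^{-1}\leq1/\kappa$, the first term is bounded by $\Vert\cT\Vert\Vert F\Vert_t/(\kappa M)$.

We turn to the second term. We have $\nu_j\geq2\kappa$ and $\nu_je^{-\nu_jr/2}\leq2\int_{\nu_j/2}^{\nu_j}e^{-xr/2}\diff x$, and the intervals $(\nu_j/2,\nu_j)$ are disjoint. Therefore
\begin{equation*}
\phi(r)\leq\frac{4e^{-\kappa r}}{Mr},\qquad r>0 .
\end{equation*}
For $w\in\cW$ and $x\in\cH$, (\ref{eq: intertwining}) gives
\begin{equation*}
\langle\{\cT\sS(r)-S(r)\cT\}w,x\rangle=\int_0^r\langle\sC\sS(\tau)w,\cB^*S(\tau-r)x\rangle\diff\tau .
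\end{equation*}
Let $g_1(\tau)=e^{-\kappa\tau/2}\Vert\sC\sS(\tau)w\Vert$ and $g_2(\tau)=e^{-\kappa\tau/2}\Vert\cB^*S(-\tau)x\Vert$. By admissibility, their norms in $L^2(\mathbb{R}_+)$ are at most $C\Vert w\Vert$ and $C\Vert x\Vert$. On the line $\operatorname{Re}s=-\kappa/2$, the Laplace transform of $E$ thus satisfies
\begin{equation*}
|\langle\hat E(s)w,x\rangle|\leq\frac4M\int_0^\infty\!\!\int_0^\infty\frac{g_1(\tau)g_2(\tau')}{\tau+\tau'}\diff\tau\diff\tau'
\leq\frac{4\pi}{M}\Vert g_1\Vert_{L^2}\Vert g_2\Vert_{L^2}\leq\frac CM\Vert w\Vert\Vert x\Vert ,
\end{equation*}
where the middle step is Hilbert's inequality. Plancherel's theorem, applied to $e^{\kappa\cdot/2}F$ truncated to $[0,t]$, gives
\begin{equation*}
\int_0^te^{-\kappa(t-\tau)}\Vert(E*F)(\tau)\Vert^2\diff\tau\leq\frac{C^2}{M^2}\int_0^te^{-\kappa(t-\tau)}\Vert F(\tau)\Vert^2\diff\tau\leq\frac{C^2}{\kappa M^2}\Vert F\Vert_t^2 .
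\end{equation*}
Recall that $\Vert\sS_\mu(t)\Vert\leq e^{-\kappa t}$. By the Cauchy-Schwarz inequality, the second term of (\ref{eq: two terms}) is bounded by $C\Vert\cT\Vert\Vert\cR\Vert\Vert F\Vert_t/(\kappa M)$.
\qed

\subsection{Proof of the main result}

\textbf{Proof of Theorem~\ref{thm: main}.}
We first show that, for $M$ large, any continuous functions $X$ and $X_0$ related by (\ref{eq: Volterra}) satisfy
\begin{equation}\label{eq: BIBS}
\Vert X\Vert_t\leq C_4\Vert X_0\Vert_t,\qquad t\geq0 .
\end{equation}
Given $X$, let $v$ solve (\ref{eq: core}) with $F_0=\cR\cD(X-\cT v)$. This is a linear Volterra equation for $v$, which has a unique continuous solution by Picard iteration. Put $Y=X-\cT v$. By Lemma~\ref{lem: core},
\begin{equation*}
\Vert v\Vert_t+\Vert F\Vert_t\leq C_3\Vert Y\Vert_t,\qquad C_3=C_1c_\cD\Vert\cR\Vert .
\end{equation*}
By (\ref{eq: lift D}), $\cT F=\cD\cT v+\cD Y=\cD X$. Hence $Y=X_0+G*\cT F-\cT\,\sS_\mu*(P\cM F)$, and Lemma~\ref{lem: observers} gives
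\begin{equation*}
\Vert Y\Vert_t\leq\Vert X_0\Vert_t+\frac{C_2C_3}{M}\Vert Y\Vert_t .
\end{equation*}
We fix $M\geq2C_2C_3$. Then (\ref{eq: BIBS}) holds with $C_4=2(1+C_3\Vert\cT\Vert)$. The controller is now completely determined, and $h_M$ has played no role.

Next, let $h_M>0$ and $\sigma\in(0,\kappa/2]$, and consider a closed-loop trajectory. Set $X^\sigma(t)=e^{\sigma t}X(t)$ and $X_0^\sigma(t)=e^{\sigma t}X_0(t)$. Multiplying (\ref{eq: Volterra}) by $e^{\sigma t}$ gives $X^\sigma=X_0^\sigma+W+G*\cD X^\sigma$, where $W=0$ on $[-h_M,0]$ and
\begin{equation*}
W(t)=\sum_{i=1}^q\int_0^t\big(e^{\sigma(r+h_i(t-r))}-1\big)G(r)\,\Pi(\gamma_i+\beta_i\cA^{-1})X^\sigma(\theta_i(t-r))\diff r
\end{equation*}
for $t\geq0$. Since $\Vert G(r)\Vert\leq Ce^{-\kappa r}$, we can choose $\sigma$ so small that
\begin{equation*}
c_\cD\int_0^\infty\big(e^{\sigma(r+h_M)}-1\big)\Vert G(r)\Vert\diff r\leq\frac1{2C_4}.
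\end{equation*}
Then $\Vert W\Vert_t\leq\Vert X^\sigma\Vert_t/(2C_4)$. Applying (\ref{eq: BIBS}) to the pair $X^\sigma$, $X_0^\sigma+W$ gives $\Vert X^\sigma\Vert_t\leq2C_4\Vert X_0^\sigma\Vert_t$.

Every block of the cascade (\ref{eq: cascade}) decays at rate at least $\kappa>\sigma$, and $\cB$ is admissible. Hence $\Vert X_0(t)\Vert$ is bounded by the right-hand side of (\ref{eq: ISS}). This right-hand side, multiplied by $e^{\sigma t}$, is nondecreasing in $t$. So the same bound holds, with a larger $C$, for $\Vert X(t)\Vert$ and for $\Vert(\cD X)(t)\Vert$. Using (\ref{eq: cascade}) again, now with the input $\cD X$, we obtain it for $e_0,\ldots,e_M$ and $w$, and thus for $\zeta$. The bound on $u$ follows from (\ref{eq: u estimate}).
\qed

\section{Loss of stabilizability at delay rate two}\label{sec: obstruction}

This section proves Theorem~\ref{thm: converse}. The delays are trains of teeth of two possible heights. A high tooth replays a piece of the past backwards, while a low tooth has no effect at high frequency. The controller cannot know which one comes next.

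\subsection{The family of delays}

By (\ref{eq: converse}), we can choose $0<p<\min\{T_*,(h_M-h_m)/2\}$ and $\varepsilon\in(0,p/4)$ such that the interval $\cI=[\varepsilon,p/2-\varepsilon]$ satisfies
\begin{equation*}
\lambda\triangleq\frac{|\gamma_1|\,|\cI|}{4}>1 .
\end{equation*}
There is an integer $k_0\geq0$ with $[k_0p,(k_0+1)p]\subset[h_m,h_M]$.

Let $b\in\mathcal{C}^\infty(\mathbb{R})$ be supported in $[0,p]$ and symmetric about $p/2$. We require that $\dot b$ increases strictly from $0$ to $2$ on $[0,\varepsilon]$, equals $2$ on $\cI$, and decreases strictly to $0$ on $[p/2-\varepsilon,p/2]$. Then $b(t)=2t-b_0$ on $\cI$ for some $b_0>0$, and $0\leq b\leq p-b_0$. Let $\mathfrak{H}$ consist of the delays
\begin{equation*}
h(t)=k_0p+b_0+\sum_{k\geq0}\alpha_k\,b(t-kp),\qquad\alpha_k\in\{1,1/3\}.
\end{equation*}
They satisfy the bounds of Theorem~\ref{thm: converse} with $\Gamma=\max|\ddot b|$. With $\theta(t)=t-h(t)$, we have
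\begin{equation}\label{eq: reversal}
\theta(kp+t)=(k-k_0)p-t\qquad\text{if }\alpha_k=1\text{ and }t\in\cI .
\end{equation}

Suppose, for a contradiction, that some causal strategy makes $\gamma_1$ tolerable for $\mathfrak{H}$. Let $\mathcal{X}$ be the set of its trajectories for $h\in\mathfrak{H}$ and $\Phi=S(\cdot)x$ with $\Vert x\Vert\leq1$. Each $X\in\mathcal{X}$ solves
\begin{equation}\label{eq: trajectories}
\dot X=\cA X+\cB u+f\quad\text{on }[-h_M,\infty),
\end{equation}
where $u=0$ and $f=0$ for $t<0$, and $f=\cD X$ for $t\geq0$. The quantities $\Vert X(t)\Vert$, $\Vert f(t)\Vert$ and $\Vert u\Vert_{L^2(t,t+1)}$ are bounded uniformly over $t$ and $\mathcal{X}$.

\subsection{Preliminary lemmas}

Let $\cH_n$ be the subspace of $\cH$ in which both components belong to the spectral subspace of $A$ for $[n^2,\infty)$. It has finite codimension and is invariant under $S(t)$, $J$ and $\cA^{-1}$. On $\cH_n$ we have $\Vert\cA^{-1}\Vert\leq1/n$. We call a sequence of unit vectors $\psi_n\in\cH_n$ \emph{hidden} if $\Vert\cO_p\psi_n\Vert\to0$.

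\begin{lemma}\label{lem: hidden}
Hidden sequences exist. If $(\psi_n)$ is hidden, then so is $\psi_n'\triangleq JS(-p)\psi_n$, and $(\psi_n')'=\psi_n$.
\end{lemma}

\textbf{Proof.}
For existence, it suffices to show that $\cO_p$ is not bounded from below on any $\cH_n$. We use the classical compactness-uniqueness argument, as in~\cite{BLR}. Suppose that $\cO_p$ is bounded from below on some $\cH_n$. Then, for every $\tau\geq p$, the operator $\cO_\tau$ has closed range and finite-dimensional kernel. These kernels decrease with $\tau$, so there are $p<\tau_1<\tau_2<T_*$ with $\ker\cO_{\tau_1}=\ker\cO_{\tau_2}$. This space is invariant under $S(-t)$ for $0\leq t\leq\tau_2-\tau_1$, and hence for all $t\geq0$. It thus lies in the kernel of every $\cO_\tau$, and is trivial by Assumption~\ref{ass}. Therefore $\cO_{\tau_1}$ is bounded from below, which contradicts $\tau_1<T_*$.

The other claims follow from (\ref{eq: identities}), which gives $\cB^*S(-t)\psi_n'=\cB^*S(t-p)\psi_n$ and $(JS(-p))^2=I$.
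\qed

\begin{lemma}\label{lem: resonance}
Let $(\psi_n)$ be hidden. As $n\to\infty$, uniformly over $X\in\mathcal{X}$, integers $k\geq0$ and $0\leq t_1\leq t_2\leq p$,
\begin{equation*}
\Big[\langle X(kp+t),S(t-p)\psi_n\rangle\Big]_{t=t_1}^{t=t_2}
=\mathbf{1}_{\{\alpha_k=1\}}\,\frac{\gamma_1}{2}\int_{[t_1,t_2]\cap\cI}\big\langle X((k-k_0)p-t),S(-t)\psi_n'\big\rangle\diff t+o(1).
\end{equation*}
\end{lemma}

\textbf{Proof.}
By (\ref{eq: trajectories}), the left-hand side equals
\begin{equation*}
\int_{t_1}^{t_2}\langle u(kp+t),\cB^*S(t-p)\psi_n\rangle\diff t+\int_{t_1}^{t_2}\langle f(kp+t),S(t-p)\psi_n\rangle\diff t .
\end{equation*}
The first integral is $o(1)$ because $(\psi_n)$ is hidden. In the second one, the displacement terms contribute $O(1/n)$, since $\Vert\cA^{-1}\Pi\Vert\leq1/n$ on $\cH_n$. Since $\Pi=\frac12(I+J)$, the velocity term contributes $\frac{\gamma_1}{2}\int_{t_1}^{t_2}(g_++g_-)\diff t$, where
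\begin{equation*}
g_\pm(t)=\langle X(\vartheta(t)),S(\pm t)\chi_\pm\rangle,\qquad\vartheta(t)=\theta(kp+t),\qquad\chi_+=S(-p)\psi_n,\qquad\chi_-=\psi_n' .
\end{equation*}
Note that $\dot\vartheta=1-\alpha_k\dot b$ is one of only two functions.

Fix a sign and a closed interval on which $\dot\vartheta\notin\{0,\pm1\}$. Let $\chi(t)=S(\pm t)\cA^{-1}\chi_\pm$. On this interval, (\ref{eq: trajectories}) and $\cA^*=-\cA$ give, almost everywhere,
\begin{equation*}
(\pm1-\dot\vartheta)\,g_\pm=\frac{\mathrm{d}}{\mathrm{d}t}\langle X\circ\vartheta,\chi\rangle-\dot\vartheta\,\langle f\circ\vartheta,\chi\rangle-\dot\vartheta\,\langle u\circ\vartheta,\cB^*\chi\rangle .
\end{equation*}
Here $\Vert\chi(t)\Vert\leq1/n$, and $\Vert\cB^*\chi\Vert_{L^2(0,p)}\leq C/n$ by admissibility. The function $u\circ\vartheta$ is uniformly bounded in $L^2$ on the interval. We divide by $\pm1-\dot\vartheta$ and integrate the first term by parts. This shows that the integral of $g_\pm$ over any subinterval is $O(1/n)$, uniformly.

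The function $\dot\vartheta$ takes the values $0$ and $1$ at only finitely many points of $[0,p]$. It takes the value $-1$ exactly when $\alpha_k=1$ and $t\in\cI$. The functions $g_\pm$ are uniformly bounded, so small neighborhoods of these finitely many points, and of the endpoints of $\cI$, contribute as little as we wish. Up to $o(1)$, there remains only the integral of $g_-$ over $[t_1,t_2]\cap\cI$ in the case $\alpha_k=1$. By (\ref{eq: reversal}), this is the integral in the statement.
\qed

\subsection{Proof of the impossibility result}

\textbf{Proof of Theorem~\ref{thm: converse}.}
Let $(\psi_n)$ be hidden, let $l\geq1$ be an integer, and let $t\in\cI$. Apply Lemma~\ref{lem: resonance} to $(\psi_n')$, with $k=l-1$ and $[t_1,t_2]=[p-t,p]$. This interval does not meet $\cI$, so
\begin{equation*}
\langle X(lp-t),S(-t)\psi_n'\rangle=\langle X(lp),\psi_n'\rangle+o(1).
\end{equation*}
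Now apply Lemma~\ref{lem: resonance} to $(\psi_n)$, with $k=l+k_0$ and $[t_1,t_2]=[0,p]$. Uniformly over $X\in\mathcal{X}$ and $l\geq1$, we get
\begin{equation}\label{eq: step}
\langle X((k+1)p),\psi_n\rangle=\langle X(kp),S(-p)\psi_n\rangle+\mathbf{1}_{\{\alpha_k=1\}}\frac{\gamma_1|\cI|}{2}\langle X(lp),\psi_n'\rangle+o(1).
\end{equation}
Define
\begin{equation*}
\mathcal{N}(\psi)=\sup\{|\langle X(lp),\psi\rangle|:X\in\mathcal{X},\ l\geq1\},
\end{equation*}
which is finite by tolerability.

Take $X\in\mathcal{X}$, $l\geq1$ and $k=l+k_0$. Consider two trajectories with the same $\Phi$ and $\alpha_0,\ldots,\alpha_{k-1}$ as $X$, one with $\alpha_k=1$ and one with $\alpha_k=1/3$. By causality, both coincide with $X$ up to time $kp$. Subtracting the two identities (\ref{eq: step}) gives
\begin{equation*}
2\lambda\,|\langle X(lp),\psi_n'\rangle|\leq2\mathcal{N}(\psi_n)+o(1).
\end{equation*}
Taking the supremum, we find $\lambda\mathcal{N}(\psi_n')\leq\mathcal{N}(\psi_n)+o(1)$. By Lemma~\ref{lem: hidden}, the roles of $\psi_n$ and $\psi_n'$ can be exchanged. Hence $\lambda^2\mathcal{N}(\psi_n)\leq\mathcal{N}(\psi_n)+o(1)$. Since $\lambda>1$, it follows that $\mathcal{N}(\psi_n)\to0$.

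On the other hand, take $x=S(-p)\psi_n$ and $\alpha_0=1/3$. Lemma~\ref{lem: resonance} with $k=0$ gives $\langle X(p),\psi_n\rangle=1+o(1)$. Thus $\liminf_n\mathcal{N}(\psi_n)\geq1$, a contradiction.
\qed

\section{Examples}\label{sec: examples}

\subsection{Euler-Bernoulli beam with one torque}

Consider the beam of~\cite{LSbeam} without its damping and with an additional delayed velocity:
\begin{gather*}
y_{tt}+y_{xxxx}=\beta_0y+\beta_1y(t-h(t),x)+\gamma_1y_t(t-h(t),x)+d_d,\\
y(t,0)=y(t,1)=y_{xx}(t,1)=0,\qquad y_{xx}(t,0)=u(t)+d_b(t).
\end{gather*}
We take $H=H^{-1}(0,1)$, so that $\cH=H_0^1(0,1)\times H^{-1}(0,1)$. In the orthonormal basis $\sqrt2\,n\pi\sin(n\pi\cdot)$ of $H$, the operator $A$ is diagonal with eigenvalues $n^4\pi^4$, and every coefficient of $B$ equals $-\sqrt2$. The frequencies $\pm n^2\pi^2$ are distinct and their gaps tend to infinity. By the Ingham-Haraux theorem~\cite{KL}, the corresponding exponentials form a Riesz sequence in $L^2(0,\tau)$ for every $\tau>0$. Hence Assumption~\ref{ass} holds with $T_*=0$.

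By Theorem~\ref{thm: main}(ii), for any bounds on the three coefficients, one controller achieves (\ref{eq: ISS}) for all bounded continuous delays. In particular, $\sup_x|y(t,x)|$ obeys the same estimate.

\subsection{Wave equations}

Consider the string with $y(t,0)=0$ and $y_x(t,1)=u(t)+d_b(t)$, with unit speed and $H=L^2(0,1)$. Assumption~\ref{ass} holds with $T_*=2$. By Theorem~\ref{thm: main}(i), delayed terms of any size can be compensated when $|\dot h|\leq\rho<2$ and $|\ddot h|\leq\Gamma$. By Corollary~\ref{cor}, the rate bound cannot be raised to $2$, and $1/16\leq\gamma^*\leq4$.

Next, let $\Omega\subset\mathbb{R}^d$ be a smooth bounded domain with outer normal $\mathbf{n}$. Consider the wave equation with Dirichlet control on an open part of $\partial\Omega$ that contains $\{x\in\partial\Omega:(x-x_0)\cdot\mathbf{n}(x)>0\}$ for some $x_0$, and with a homogeneous Dirichlet condition elsewhere. Assumption~\ref{ass} holds in $\cH=L^2(\Omega)\times H^{-1}(\Omega)$~\cite{Lions,TW}; see~\cite{BLR} for sharper geometric conditions. The finite speed of propagation gives $T_*>0$. The critical rate in Corollary~\ref{cor}(a) is therefore $2$ in every dimension.

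\section{Conclusion}\label{sec: conclusion}

For undamped second-order systems with compact resolvent and an admissible input operator, exact controllability suffices to compensate unknown delayed terms with constant scalar coefficients of any prescribed size. The delays may be arbitrarily long. Those acting on the velocity must satisfy known bounds $|\dot h|\leq\rho<2$ and $|\ddot h|\leq\Gamma$, unless the velocity gain is small compared with $1/T_*$. At rate $2$, and for sufficiently wide delay ranges, time reversal limits the gain that any causal controller can tolerate to $8/T_*$.

Several questions are not settled here. The constants $1/8$ and $8$ were not optimized, and the role of the bound on $\ddot h$ was not examined. Spatially varying coefficients, output feedback, and input operators that are not admissible, such as Neumann control of multidimensional waves in the energy space, are not covered.

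\appendix[Proof of Lemma~\ref{lem: Riesz}]

The first step is the classical replacement of finitely many exponents in a Riesz basis of exponentials~\cite{Young}. For odd $k$, the functions $e^{-s_k\xi}$ are obtained by multiplying an orthogonal basis of $L^2(-T,T)$ by $e^{\kappa\xi}$, so they form a Riesz basis. The set $\cK$ differs from the odd integers by the exchange of $2N$ indices. Hence the map $(x_k)\mapsto\sum_{k\in\cK}x_ke^{-s_k\xi}$ from $\ell^2(\cK)$ to $L^2(-T,T)$ is a finite-rank perturbation of an isomorphism.

For $j\in\cK$, the function $c_j\Delta(s)/(s-s_j)$ is entire, of exponential type $T$, and square-integrable on the imaginary axis. By the Paley-Wiener theorem, there is $g_j\in L^2(-T,T)$ with
\begin{equation}\label{eq: PW}
\frac{c_j\Delta(s)}{s-s_j}=\int_{-T}^Te^{-s\xi}g_j(\xi)\diff\xi,\qquad s\in\mathbb{C}.
\end{equation}
At $s=s_k$ this equals $1$ if $k=j$ and $0$ otherwise. The above map is thus injective, and it is an isomorphism by the Fredholm alternative. The sequence $|c_k|$ is positive and converges to $1/T$, and $c_{-k}=\overline{c_k}$. Taking the tensor product with $\cH$ shows that $\Lambda$ is an isomorphism.

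The coefficients of $e^{s_k\xi}$ in this Riesz basis are given by (\ref{eq: PW}) at $s=-s_k$. Therefore
\begin{equation*}
c_ke^{s_k\xi}=\sum_{j\in\cK}\frac{a_k}{s_j+s_k}\,c_je^{-s_j\xi},\qquad a_k=-\frac{\Delta(-s_k)}{\Delta'(s_k)} ,
\end{equation*}
which is the formula for $\sJ$ in (\ref{eq: J}).

Since $\Delta$ is real on the real axis, $|\Delta(-s_k)|=|\Delta(s_k+2\kappa)|$. The product formula for $\cosh$ gives
\begin{equation*}
\Delta(s)=\Delta(-\kappa)\prod_{j\in\cK,\,j>0}\frac{(s-s_j)(s-s_{-j})}{\omega_j^2}.
\end{equation*}
As $j$ ranges over $\cK\setminus\{k\}$, the number $|j-k|$ takes each positive integer value at most twice. It follows that
\begin{equation*}
|a_k|=2\kappa\prod_{j\in\cK\setminus\{k\}}\Big(1+\frac{4\kappa^2}{\delta^2(j-k)^2}\Big)^{1/2}
\leq2\kappa\prod_{l\geq1}\Big(1+\frac{4\kappa^2}{\delta^2l^2}\Big)=\frac{\sinh(4\kappa T)}{2T}.
\end{equation*}

Finally, the numbers $1/(2\kappa-\mathrm{i}\omega_l)$, $l\in\mathbb{Z}$, are the Fourier coefficients on $(0,4T)$ of the function $4Te^{-2\kappa t}/(1-e^{-8\kappa T})$. Up to a sign and the reflection $k\mapsto-k$, the matrix $(1/(s_j+s_k))_{j,k\in\cK}$ is a submatrix of the convolution by this sequence. Its norm is thus at most $4T/(1-e^{-8\kappa T})$, and
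\begin{equation*}
\Vert\sJ\Vert\leq\frac{\sinh(4\kappa T)}{2T}\cdot\frac{4T}{1-e^{-8\kappa T}}=e^{4\kappa T}.
\end{equation*}
\qed

\begin{thebibliography}{99}

\bibitem{ANP} K.~Ammari, S.~Nicaise, and C.~Pignotti, ``Feedback boundary stabilization of wave equations with interior delay,'' \emph{Systems Control Lett.}, vol.~59, pp.~623--628, 2010.

\bibitem{BLR} C.~Bardos, G.~Lebeau, and J.~Rauch, ``Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary,'' \emph{SIAM J. Control Optim.}, vol.~30, pp.~1024--1065, 1992.

\bibitem{CP} E.~Continelli and C.~Pignotti, ``Exponential decay of solutions to linear evolution equations with time-dependent time delay,'' arXiv:2404.03467, 2024.

\bibitem{Fink} M.~Fink, ``Time reversed acoustics,'' \emph{Physics Today}, vol.~50, no.~3, pp.~34--40, 1997.

\bibitem{FO} E.~Fridman and Y.~Orlov, ``Exponential stability of linear distributed parameter systems with time-varying delays,'' \emph{Automatica}, vol.~45, pp.~194--201, 2009.

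\bibitem{hashimoto} T.~Hashimoto and M.~Krstic, ``Stabilization of reaction diffusion equations with state delay using boundary control input,'' \emph{IEEE Trans. Automat. Control}, vol.~61, pp.~4041--4047, 2016.

\bibitem{kang} W.~Kang and E.~Fridman, ``Boundary control of delayed ODE-heat cascade under actuator saturation,'' \emph{Automatica}, vol.~83, pp.~252--261, 2017.

\bibitem{KK} I.~Karafyllis and M.~Krstic, \emph{Input-to-State Stability for PDEs}. Springer, 2019.

\bibitem{Kom} V.~Komornik, ``Rapid boundary stabilization of linear distributed systems,'' \emph{SIAM J. Control Optim.}, vol.~35, pp.~1591--1613, 1997.

\bibitem{KL} V.~Komornik and P.~Loreti, \emph{Fourier Series in Control Theory}. Springer, 2005.

\bibitem{LSbeam} H.~Lhachemi and R.~Shorten, ``Boundary input-to-state stabilization of a damped Euler-Bernoulli beam in the presence of a state-delay,'' arXiv:1912.01117, 2019.

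\bibitem{LSoutput} H.~Lhachemi and R.~Shorten, ``Boundary output feedback stabilization of state delayed reaction-diffusion PDEs,'' arXiv:2105.15056, 2021.

\bibitem{Lions} J.-L.~Lions, ``Exact controllability, stabilization and perturbations for distributed systems,'' \emph{SIAM Rev.}, vol.~30, pp.~1--68, 1988.

\bibitem{Miller} L.~Miller, ``Controllability cost of conservative systems: resolvent condition and transmutation,'' \emph{J. Funct. Anal.}, vol.~218, pp.~425--444, 2005.

\bibitem{NP} S.~Nicaise and C.~Pignotti, ``Stability and instability results of the wave equation with a delay term in the boundary or internal feedbacks,'' \emph{SIAM J. Control Optim.}, vol.~45, pp.~1561--1585, 2006.

\bibitem{NVF} S.~Nicaise, J.~Valein, and E.~Fridman, ``Stability of the heat and of the wave equations with boundary time-varying delays,'' \emph{Discrete Contin. Dyn. Syst. Ser. S}, vol.~2, pp.~559--581, 2009.

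\bibitem{Pig} C.~Pignotti, ``Exponential decay estimates for semilinear wave-type equations with time-dependent time delay,'' arXiv:2303.14208, 2023.

\bibitem{Russell} D.~L.~Russell, ``Controllability and stabilizability theory for linear partial differential equations: recent progress and open questions,'' \emph{SIAM Rev.}, vol.~20, pp.~639--739, 1978.

\bibitem{SC} B.~B.~J.~Siriki and A.~Coulibaly, ``Boundary stabilization of an Euler-Bernoulli beam with axial force and internal delay,'' arXiv:2605.24315, 2026.

\bibitem{SCK} A.~Smyshlyaev, E.~Cerpa, and M.~Krstic, ``Boundary stabilization of a 1-D wave equation with in-domain antidamping,'' \emph{SIAM J. Control Optim.}, vol.~48, pp.~4014--4031, 2010.

\bibitem{TW} M.~Tucsnak and G.~Weiss, \emph{Observation and Control for Operator Semigroups}. Birkh\"auser, 2009.

\bibitem{Young} R.~M.~Young, \emph{An Introduction to Nonharmonic Fourier Series}. Academic Press, 1980.

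\end{thebibliography}

\end{document}
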